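# A Short Proof of the Delay Guarantee for Bandit Quickest Changepoint Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor that can read only a few sensors at a time must learn where to look before it can detect a change quickly. Gopalan, Lakshminarayanan and Saligrama (2021) proved that an $\epsilon$-greedy CUSUM scheme does so, with a delay within a constant factor of an information-theoretic lower bound. We give a short, self-contained proof of their result, for the same algorithm and an arbitrary changepoint. The delay bound follows from two linear recursions and one supermartingale, and the only martingale theorem used is Ville's inequality. The argument also gives more. The leading constant $8$ becomes any number above $1$, the cost of learning falls from order $\epsilon^{-4}$ to order $\epsilon^{-1}$, and no subgaussian assumption is needed.

## 1 Introduction

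We revisit bandit quickest change detection. A learner repeatedly chooses a sensing action and sees only the measurement which that action produces. At an unknown time the system switches from a known parameter to an unknown one. The learner must announce the switch promptly while rarely raising a false alarm.

*Example Scenario.* One microphone channel is shared among several machines, any of which may develop a fault. Evidence arrives fastest if the channel stays on the faulty machine, but that machine must first be found.

Gopalan, Lakshminarayanan and Saligrama [GLS21] introduced the $\epsilon$-Greedy Change Detector ($\epsilon$-GCD) for this problem. Their main theorem, Theorem 3 of that paper, bounds its false alarm probability and its expected delay. They pair it with a lower bound for all detectors. We prove both results from first principles.

**Information-theoretic Lower Bound.** Jensen's and Markov's inequalities yield a single estimate. It contains the finite-sample lower bounds of [GLS21] and has the sharp asymptotic constant.

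**Analysis of $\epsilon$-GCD.** This is our main contribution. The algorithm keeps one CUSUM "queue" for each candidate parameter and trusts the longest. We track the exponential of half the difference between a wrong queue and the true one. Its mean obeys a linear recursion, and summing the recursion bounds the expected number of wrong guesses. A supermartingale then shows that each wrong guess costs at most one round in the delay bound. We never estimate the tail of the stopping time or the overshoot of the threshold.

**Stronger Guarantees.** The resulting bound is explicit and does not depend on the changepoint. It shows that $\epsilon$-GCD attains the lower bound to first order when $\epsilon$ is taken small with the false alarm level.

## 2 Related Work

CUSUM is due to Page [Pag54], and its asymptotic theory to Lorden [Lor71] and Lai [Lai98]. Choosing experiments according to the current maximum likelihood estimate goes back to Chernoff [Che59].

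The only earlier proof we know for $\epsilon$-GCD is the original one. It conditions on the queues at the changepoint and separates them by a deterministic line, using Chernoff and maximal Hoeffding bounds with a case distinction. It then takes a union bound over a time window, controls the number of exploitation rounds in that window, couples them to an i.i.d. sequence, and sums the tail estimates. None of these steps appears here. We do retain its queue picture, its division into learning and stopping, and its false alarm argument.

Later papers obtain the leading constant $1$ for other algorithms. Veeravalli, Fellouris and Moustakides [VFM24] analyze a windowed procedure under Lorden's worst-case criterion. They combine a reduction to a change at time $1$, an estimation lemma, a drift lemma and a level-crossing result. Huang et al. [HGBV26] combine that level-crossing result with UCB regret bounds in the multichannel model. Kartzman, Hawkins and Hale [KHH26] use decaying exploration and obtain approximate first-order optimality for a change at the start.

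Our tools are classical. Bounding an estimation error by the square root of a likelihood ratio is the Bhattacharyya bound, which [VFM24, Lemma 3] applies to a fixed window of data. Summing the probabilities of wrong guesses is standard for bandits and appears in [KHH26, Theorem 2]. The exponential tail bound for a queue is Kingman's [Kin64], and line-crossing bounds from supermartingales are surveyed in [HRMS20]. The lower bound is a version of Wald's information inequality [Wal45]. What we add is the recursion for a pair of reflected queues, together with its use in a pathwise bound on the delay.

## 3 Problem Setup

**General Setup.** The learner knows a pre-change parameter $\theta_0$, a set $\Theta$ of post-change parameters, and a discrete action set $\mathcal A$. Under parameter $\theta$, action $a$ produces an observation with known law $\theta(a)$ and density $f_\theta(\cdot\mid a)$. The parameter is $\theta_0$ in rounds $t<\nu$ and $\theta^*\in\Theta$ in rounds $t\ge\nu$. Both $\nu$ and $\theta^*$ are unknown.

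At the start of round $t=1,2,\dots$, the learner either stops, in which case $\tau=t$, or plays an action $A_t$. Its decisions may use past data and independent randomness. It then observes $X_t$, which is independent of the past given $A_t$.

**Notation.** We write $\mathbb P^{(\nu,\theta^*)}$ for the law of this process, and $\mathbb P^{(\infty)}$ for the law without a change. Let $D$ denote Kullback–Leibler divergence. For each $\theta\in\Theta$, fix a most informative action $a_\theta\in\arg\max_a D(\theta(a)\|\theta_0(a))$. Put

$$
Z_t(\theta)=\log\frac{f_\theta(X_t\mid A_t)}{f_{\theta_0}(X_t\mid A_t)},\qquad
I(a)=D(\theta^*(a)\|\theta_0(a)),\qquad \mu=\max_a I(a).
$$

**Objective Specification.** The class $\mathcal D_{m,\alpha}$ consists of the detectors with $\mathbb P^{(\infty)}[\tau<m]\le\alpha$. Within this class, we want the delay $\mathbb E^{(\nu,\theta^*)}[(\tau-\nu)^+]$ to be small.

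**Summary of the Results.** Theorems 2 and 3 below have the following consequence.

**Theorem 1.** *Fix $\nu$ and $\theta^*$, and assume the hypotheses of Theorem 3. Let $\alpha\to0$ with $m=\omega(\log\frac1\alpha)$. Every family of detectors in $\mathcal D_{m,\alpha}$ satisfies*

$$
\liminf_{\alpha\to0}\frac{\mathbb E^{(\nu,\theta^*)}[(\tau-\nu)^+]}{\log(1/\alpha)}\ge\frac1\mu .
$$

*If also $\log m=o(\log\frac1\alpha)$, then $\epsilon$-GCD with threshold $\beta=m|\Theta|/\alpha$ lies in $\mathcal D_{m,\alpha}$ and satisfies*

$$
\limsup_{\alpha\to0}\frac{\mathbb E^{(\nu,\theta^*)}[(\tau-\nu)^+]}{\log(1/\alpha)}\le\frac1{(1-\epsilon)\mu}.
$$

This is the regime specified in [GLS21, Section 5.1], where the upper bound is $8/((1-\epsilon)\mu)$.

## 4 A lower bound on the detection delay

We first bound the performance of an arbitrary detector. Only $\mu<\infty$ is assumed in this section.

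**Theorem 2.** *Let $\nu,m\in\mathbb N$, $\alpha\in(0,1)$ and $L=\log(1/\alpha)$. Let $C$ be the sure event or the event $\{\tau\ge\nu\}$, assumed to have positive probability. If $\mathbb P^{(\infty)}[\tau<\nu+m\mid C]\le\alpha$, then*

$$
T:=\mathbb E^{(\nu,\theta^*)}[(\tau-\nu)^+\mid C]\ \ge\ \frac{L-\log2}{\mu+L/m}. \tag{1}
$$

*In particular, $T\ge\min\{L/(6\mu),\,m/2\}$ when $\alpha\le1/10$.*

**Consequences.** Taking $C=\{\tau\ge\nu\}$ gives the anytime bound [GLS21, Theorem 4], with $1/6$ in place of $1/20$. Taking $\nu=1$ and replacing $m$ by $m-1$ gives [GLS21, Theorem 2], whose case $m=1$ is trivial. Taking the sure event and replacing $m$ by $m-\nu$ gives the first half of Theorem 1.

**Proof Sketch for Theorem 2.** A quick detector makes the event $\{\tau<\nu+m\}$ likely, although its probability without a change is at most $\alpha$. This requires about $L$ units of information, and each round supplies at most $\mu$. Appendix A has the proof.

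## 5 The $\epsilon$-GCD Algorithm

The algorithm of [GLS21] keeps two queues for each parameter. The exploration queues $Q_t$ select the action, and the exploitation queues $W_t$ trigger the alarm.

> **Algorithm 1 ($\epsilon$-GCD).** The inputs are $\epsilon\in(0,1)$, $\beta\ge1$ and a distribution $\pi$ on $\mathcal A$. Set $Q_1=W_1=0$. In round $t$:
>
> 1. Stop if $\max_{\theta\in\Theta}W_t(\theta)\ge\log\beta$.
> 2. Choose $\hat\theta_t\in\arg\max_{\theta\in\Theta}Q_t(\theta)$.
> 3. Draw an independent $E_t\sim\mathrm{Ber}(\epsilon)$. If $E_t=1$, play an independent $A_t\sim\pi$. Otherwise play $A_t=a_{\hat\theta_t}$.
> 4. Observe $X_t$ and, for every $\theta\in\Theta$, set
> $$Q_{t+1}(\theta)=\big(Q_t(\theta)+E_tZ_t(\theta)\big)^+,\qquad W_{t+1}(\theta)=\big(W_t(\theta)+(1-E_t)Z_t(\theta)\big)^+.$$

**Ties.** No tie rule for step 2 is given in [GLS21]. We prefer parameters with $\pi(a_\theta)>0$ and otherwise break ties arbitrarily. This is no restriction when $\pi$ has full support. More generally, the rule is never used when the gaps $\Delta_\theta$ defined below are positive for all $\theta$ with $a_\theta\ne a_{\theta^*}$, as the original proof requires. If such a gap vanishes, the delay bound can fail without a tie rule (Appendix C).

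### 5.1 Guarantees for the $\epsilon$-GCD algorithm

**Assumption 1.** The set $\Theta$ is finite.

**Assumption 2.** Any two distinct parameters in $\Theta\cup\{\theta_0\}$ give different laws under some action.

**Assumption 3.** $D(\theta(a)\|\theta'(a))<\infty$ for all $a\in\mathcal A$ and $\theta,\theta'\in\Theta\cup\{\theta_0\}$.

The first two assumptions are those of [GLS21]. The third is weaker than their remaining two, which require bounded divergences and subgaussian log-likelihood ratios. It makes every likelihood ratio positive and finite almost surely.

The speed of learning is measured by the averaged squared Hellinger distances

$$
h_\theta=1-\sum_a\pi(a)\int\sqrt{f_\theta(x\mid a)f_{\theta^*}(x\mid a)}\,dx,\qquad \theta\in\Theta\cup\{\theta_0\}.
$$

We write $h_0=h_{\theta_0}$, and collect the wrong guesses in

$$
\mathcal B=\{\theta\in\Theta:\ a_\theta\ne a_{\theta^*},\ h_\theta>0\}.
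$$

The speed of stopping is measured, for $\lambda\in(0,1)$, by

$$
I_\lambda(a)=\frac1\lambda\Big(1-\int f_{\theta^*}(x\mid a)^{1-\lambda}f_{\theta_0}(x\mid a)^{\lambda}\,dx\Big),\qquad
\mu_\lambda=\min\{I_\lambda(a_\theta):\theta\in\Theta,\ I(a_\theta)=\mu\}.
$$

**Theorem 3 (False alarm and detection delay).** *Under Assumptions 1–3, Algorithm 1 has the following properties.*

1. *(Time to false alarm) If $\alpha\in(0,1)$, $m\in\mathbb N$ and $\beta\ge m|\Theta|/\alpha$, then $\mathbb P^{(\infty)}[\tau<m]\le\alpha$.*
2. *(Detection delay) If $\pi(a_{\theta^*})>0$, then for every $\nu\in\mathbb N$ and $\lambda\in(0,1)$,*

$$
\mathbb E^{(\nu,\theta^*)}[(\tau-\nu)^+]\ \le\ \frac{\log\beta+1/\lambda}{(1-\epsilon)\mu_\lambda}+1+\frac{2}{\epsilon h_0}\sum_{\theta\in\mathcal B}\frac1{h_\theta}. \tag{2}
$$

*Here $h_0>0$, $\mu_\lambda>0$, and $\mu_\lambda\uparrow\mu$ as $\lambda\downarrow0$.*

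**Interpretation of the Delay Bound.** Fix any $c>1$. Choose $\lambda$, depending only on $c$ and the observation laws, so that $\mu_\lambda\ge\mu/c$. For $\epsilon\le1/2$, the range treated in the original proof, (2) gives

$$
\mathbb E^{(\nu,\theta^*)}[(\tau-\nu)^+]\le\frac{c\log\beta}{(1-\epsilon)\mu}+O\!\left(\frac1\epsilon\right).
$$

The implied constant is independent of $\beta$, $\nu$ and $\epsilon$. With $c=8$ this yields [GLS21, Theorem 3], without its term involving $\mathbb E^{(\infty)}[Q_\nu]$. The bound (2) itself holds for all $\epsilon\in(0,1)$.

The learning cost in [GLS21] is of order $\epsilon^{-4}\sum_\theta\Delta_\theta^{-4}$, where

$$
\Delta_\theta=\tfrac12\min\{\bar D_{\theta_0},\bar D_\theta\},\qquad
\bar D_\theta=\sum_a\pi(a)D(\theta^*(a)\|\theta(a)).
$$

Under their assumptions, the last term of (2) is at most of order $\epsilon^{-1}\sum_\theta\Delta_\theta^{-4}$ (Appendix C).

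**Optimality at Low False Alarm Rates.** Put $\beta=m|\Theta|/\alpha$ and divide (2) by $\log(1/\alpha)$. Letting $\alpha\to0$ and then $\lambda\to0$ proves the second half of Theorem 1. If we also let $\epsilon\to0$ with $\epsilon\log(1/\alpha)\to\infty$, the same computation gives $1/\mu$, which equals the lower bound.

**A Sparse Example.** Suppose that one of $d$ unit-variance Gaussian coordinates shifts by $\delta\in(0,1]$, each action reads one coordinate, and $\pi$ is uniform. Then $h_0=(1-e^{-\delta^2/8})/d$, and $h_\theta=2h_0$ for $\theta\in\mathcal B$. The last term of (2) is $O(d^3/(\epsilon\delta^4))$, compared with $O(d^5/(\epsilon^4\delta^8))$ in [GLS21].

**Sketch of the Proof of Theorem 3.** A parameter $\theta$ can be selected only when $e^{(Q_t(\theta)-Q_t(\theta^*))/2}\ge1$. After the change, the mean of this quantity contracts by a factor $1-\epsilon h_\theta$ per round, apart from the effect of reflecting $Q_t(\theta)$ at zero. That effect is controlled by $e^{-Q_t(\theta^*)/2}$, whose mean also contracts. The number $N$ of wrong guesses therefore has mean $O(1/\epsilon)$.

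No action gives the true exploitation queue a negative drift, and a right guess gives it a positive one. By Ville's inequality, at every time $t\ge\nu$ the queue is at least $(1-\epsilon)\mu_\lambda(t-\nu-N)$, less a single random offset of mean at most $1/\lambda$. The algorithm has stopped by the time this line reaches $\log\beta$. Appendix B has the proof.

# Appendix

## A Proof of Theorem 2

The event $C$ is determined before $X_\nu$ is drawn, so it has the same probability under both laws. Condition both laws on $C$, and omit the superscript $(\nu,\theta^*)$. Put

$$
J=\mathbf 1\{\tau<\nu+m\},\qquad S=\sum_{t=\nu}^{\nu+m-1}\mathbf 1\{t<\tau\}\,Z_t(\theta^*).
$$

Markov's inequality gives $\mathbb EJ\ge1-T/m$. Given the past and $A_t$, the variable $Z_t(\theta^*)$ has mean $I(A_t)\le\mu$. Hence $\mathbb ES\le\mu T$.

Consider the trajectory up to the stopping decision in round $\min\{\tau,\nu+m\}$. It determines $J$. Its likelihood ratio is $e^S$, because the learner follows the same rules under both laws. Jensen's inequality and a change of measure give

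$$
e^{L(1-T/m)-\mu T}\le\mathbb E\,e^{LJ-S}\le\mathbb E^{(\infty)}e^{LJ}\le1+\alpha e^L=2.
$$

This rearranges to (1). If $\alpha\le1/10$, it gives

$$
\frac{\mu T}{L}+\frac Tm\ge1-\frac{\log2}{\log10}>\frac16+\frac12,
$$

so $\mu T/L>1/6$ or $T/m>1/2$. ∎

## B Proof of Theorem 3

Let the sampling and the updates continue after $\tau$; this does not alter $\tau$. Let $\mathcal F_t$ be the information available just before the coin $E_t$ is drawn, which includes $\hat\theta_t$. Unrolling the updates gives

$$
Q_t(\theta)=\max_{1\le s\le t}\sum_{\ell=s}^{t-1}E_\ell Z_\ell(\theta),\qquad
W_t(\theta)=\max_{1\le s\le t}\sum_{\ell=s}^{t-1}(1-E_\ell)Z_\ell(\theta). \tag{3}
$$

We use *Ville's inequality* [Vil39]: a nonnegative supermartingale $(M_n)$ started at $1$ satisfies $\mathbb P[\sup_nM_n\ge u]\le1/u$ for all $u>0$. Thus $Y=\log\sup_nM_n$ is nonnegative and stochastically dominated by a standard exponential variable. In particular,

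$$
\mathbb EY\le1,\qquad \mathbb Ee^{Y/2}\le2. \tag{4}
$$

### B.1 Time to false alarm

This argument is the one in [GLS21]. Fix $s$ and $\theta$. Under $\mathbb P^{(\infty)}$, the process $\exp\sum_{\ell=s}^{t-1}(1-E_\ell)Z_\ell(\theta)$, $t\ge s$, is a martingale started at $1$, since each factor has conditional mean $1$. By (3), the event $\{\tau<m\}$ requires one of these martingales with $s<m$ to reach $\beta$. Ville's inequality and a union bound give probability at most $m|\Theta|/\beta\le\alpha$. ∎

### B.2 Detection delay

**Preliminaries.** We work under $\mathbb P^{(\nu,\theta^*)}$. Since $\mu>0$ and $\pi(a_{\theta^*})>0$, we have $h_0>0$.

Hölder's inequality gives $I_\lambda(a)\ge0$, strictly when $\theta^*(a)\ne\theta_0(a)$. Moreover, $I_\lambda(a)$ is the mean under $\theta^*(a)$ of $(1-e^{-\lambda Z})/\lambda$, where $Z=\log(f_{\theta^*}/f_{\theta_0})$. These integrable functions increase to $Z$ as $\lambda\downarrow0$. By monotone convergence $I_\lambda(a)\uparrow I(a)$, and so $\mu_\lambda\uparrow\mu$.

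Next, almost surely,

$$
\hat\theta_t\notin\mathcal B\quad\Longrightarrow\quad I(a_{\hat\theta_t})=\mu. \tag{5}
$$

To see this, write $\theta=\hat\theta_t$. The claim is immediate if $a_\theta=a_{\theta^*}$. Otherwise $h_\theta=0$, so $\theta$ and $\theta^*$ give the same laws on the support of $\pi$, and their exploration queues coincide. The tie rule then forces $\pi(a_\theta)>0$. With both $a_\theta$ and $a_{\theta^*}$ in the support,

$$
I(a_\theta)=D(\theta(a_\theta)\|\theta_0(a_\theta))\ge D(\theta(a_{\theta^*})\|\theta_0(a_{\theta^*}))=\mu .
$$

**Step 1: Counting the wrong guesses.** Let $N=\#\{t\ge\nu:\hat\theta_t\in\mathcal B\}$. Fix $\theta\in\mathcal B$, and set

$$
U_t=e^{-Q_t(\theta^*)/2},\qquad V_t=e^{(Q_t(\theta)-Q_t(\theta^*))/2}.
$$

If $\hat\theta_t=\theta$, then $V_t\ge1$. It therefore suffices to bound $\sum_{t\ge\nu}\mathbb EV_t$.

We start at the changepoint. The variables $E_\ell Z_\ell(\theta)$, $\ell<\nu$, are i.i.d., and their exponentials have mean $1$. Reading the first sum in (3) backwards shows that $e^{Q_\nu(\theta)}$ is the maximum of a nonnegative martingale started at $1$. By (4), $\mathbb EV_\nu\le\mathbb Ee^{Q_\nu(\theta)/2}\le2$. Also $U_\nu\le1$.

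An exploitation round changes neither $U_t$ nor $V_t$. In an exploration round, the inequalities $e^{-x^+}\le e^{-x}$ and $e^{x^+}\le e^x+1$ give

$$
U_{t+1}\le U_te^{-Z_t(\theta^*)/2},\qquad
V_{t+1}\le V_te^{(Z_t(\theta)-Z_t(\theta^*))/2}+U_te^{-Z_t(\theta^*)/2}.
$$

The factors multiplying $U_t$ and $V_t$ are $\sqrt{f_{\theta_0}/f_{\theta^*}}$ and $\sqrt{f_\theta/f_{\theta^*}}$, evaluated at $(X_t,A_t)$. For $t\ge\nu$, given $\mathcal F_t$ and $E_t=1$, their means are $1-h_0$ and $1-h_\theta$. Averaging over the coin,

$$
\mathbb EU_{t+1}\le(1-\epsilon h_0)\,\mathbb EU_t,\qquad
\mathbb EV_{t+1}\le(1-\epsilon h_\theta)\,\mathbb EV_t+\epsilon(1-h_0)\,\mathbb EU_t .
$$

The first recursion gives $\sum_{t\ge\nu}\mathbb EU_t\le1/(\epsilon h_0)$. The second then telescopes to

$$
\epsilon h_\theta\sum_{t\ge\nu}\mathbb EV_t\le\mathbb EV_\nu+\frac{1-h_0}{h_0}\le1+\frac1{h_0}\le\frac2{h_0}.
$$

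Summing over $\theta\in\mathcal B$, we obtain

$$
\mathbb EN\le\frac2{\epsilon h_0}\sum_{\theta\in\mathcal B}\frac1{h_\theta}. \tag{6}
$$

**Step 2: A line below the exploitation queue.** Put

$$
\kappa=(1-\epsilon)\mu_\lambda,\qquad G_t=\mathbf 1\{\hat\theta_t\notin\mathcal B\},\qquad \xi_t=(1-E_t)Z_t(\theta^*).
$$

By (5) and $I_\lambda\ge0$, for $t\ge\nu$ we have

$$
\mathbb E[e^{-\lambda\xi_t}\mid\mathcal F_t]=1-\lambda(1-\epsilon)I_\lambda(a_{\hat\theta_t})\le1-\lambda\kappa G_t\le e^{-\lambda\kappa G_t}.
$$

Since $G_t$ is $\mathcal F_t$-measurable, $M_t=\exp\big(\lambda\sum_{\ell=\nu}^{t-1}(\kappa G_\ell-\xi_\ell)\big)$ is a supermartingale with $M_\nu=1$. Let $Y=\log\sup_{t\ge\nu}M_t$. By (3), simultaneously for all $t\ge\nu$,

$$
W_t(\theta^*)\ \ge\ \sum_{\ell=\nu}^{t-1}\xi_\ell\ \ge\ \kappa\sum_{\ell=\nu}^{t-1}G_\ell-\frac Y\lambda\ \ge\ \kappa(t-\nu-N)-\frac Y\lambda. \tag{7}
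$$

**Step 3: Combining the bounds.** The algorithm stops no later than the first integer $t\ge\nu$ at which the right side of (7) is at least $\log\beta$. Hence

$$
(\tau-\nu)^+\le1+N+\frac{\log\beta+Y/\lambda}{\kappa}.
$$

Take expectations, using (6) and the bound $\mathbb EY\le1$ from (4). This is (2). ∎

## C Comparison with the original statement

The proofs above do not depend on this section.

**Constants under the subgaussian assumption.** Suppose, as in [GLS21], that every log-likelihood ratio $Z$ satisfies $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{s^2r/2}$ for all real $s$, under every parameter and action. Taking $s=-1$ shows that all pairwise divergences are at most $r/2$. Let $D_{\max}$ be their supremum, including those involving $\theta_0$, and put $\gamma=r+D_{\max}^2$.

Choose $\lambda=\mu/\gamma\le1/2$, and let $x=\lambda\mu-\lambda^2r/2\in[0,\lambda\mu]$. If $I(a)=\mu$, then

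$$
\lambda I_\lambda(a)\ge1-e^{-x}\ge x-\frac{x^2}2\ge\lambda\mu-\frac{\lambda^2\gamma}2=\frac{\lambda\mu}2.
$$

Thus $\mu_\lambda\ge\mu/2$.

Now let $p$ and $q$ be the joint densities of an exploratory action and its observation under $\theta^*$ and $\theta$. By the Cauchy–Schwarz inequality,

$$
\bar D_\theta^2\le\Big(\int(p-q)\log\frac pq\Big)^2
\le\int(\sqrt p-\sqrt q)^2\cdot\int2(p+q)\log^2\frac pq\le2h_\theta\cdot4\gamma .
$$

The same holds with $\theta_0$ in place of $\theta$, so $h_0$ and $h_\theta$ are both at least $\Delta_\theta^2/(2\gamma)$. Substituting into (2),

$$
\mathbb E^{(\nu,\theta^*)}[(\tau-\nu)^+]\le\frac{2\log\beta}{(1-\epsilon)\mu}+\frac{2\gamma}{(1-\epsilon)\mu^2}+1+\frac{8\gamma^2}{\epsilon}\sum_{\theta\in\mathcal B}\frac1{\Delta_\theta^4}.
$$

**Exploration rates near one.** For every $\epsilon\in(0,1)$, the first two terms above sum to at most $8\log\beta/((1-\epsilon)\mu)$ once $\log\beta\ge\gamma/(3\mu)$. For $\beta$ just above $1$, an additive term of order $1/(1-\epsilon)$ is unavoidable. Indeed, when $\nu=1$ the detector must wait for at least one exploitation round.

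**Why a tie rule is needed when a gap vanishes.** Take two actions, each reading one coordinate of the parameter in standard Gaussian noise. Let $\theta_0=(0,0)$ and $\Theta=\{\theta^*,\theta'\}$, with $\theta^*=(1,0)$ and $\theta'=(1,2)$. Let $\pi$ put all its mass on action $1$. Then all the assumptions of [GLS21] hold, and $\pi(a_{\theta^*})=1$.

The two exploration queues are always equal. If ties go to $\theta'$, every exploitation round plays action $2$, which the change does not affect. So $\tau$ has the same law as it does without a change. The bound of Section B.1 holds for any tie rule, and gives $\tau\ge\lfloor\beta/4\rfloor$ with probability at least $1/2$. The delay therefore grows at least linearly in $\beta$. The rule in Section 5 selects $\theta^*$ instead.

## D Discussion and Future Work

Our results concern the criterion of [GLS21], which averages over the pre-change data. They do not give optimality under Lorden's worst-case criterion, for which [VFM24] use a different algorithm. The pre-change data enter our proof only through the estimate $\mathbb EV_\nu\le2$.

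Steps 2 and 3 use nothing about the estimator beyond (5) and its expected number of wrong guesses. A sharper count would therefore improve (2) directly. We have not determined whether the product $h_0h_\theta$ in (6) can be replaced by $\min\{h_0,h_\theta\}$, up to a constant.
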